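# Algorithmic Framework for Monotone Reinforcement Learning with Global Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) algorithms that guarantee monotone improvement stop at local optima unless exploration is supplied from outside. Algorithms that guarantee global optimality may replace a good policy by a bad one. This paper determines when both guarantees can hold, and at what price.

Suppose the learner has a *head start*: one policy known to be better than its initial policy. For every finite model class with decision-estimation coefficient $d$ and log-cardinality $L$, we give a learner whose true value, with high probability, never decreases from one episode to the next. After a polynomial burn-in, its regret is
$$\widetilde O\big(\sqrt{dLT}+d^{1/4}L\sqrt T\big).$$
The first term is the unconstrained rate and the second is the price of monotonicity. We prove that both are necessary up to logarithmic factors. Without a head start, monotone learning can require exponentially many episodes in the horizon, even with two states and two actions.

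## 1 Introduction

A learning system in service is often expected to get better with every update. This expectation has shaped policy optimization, from conservative policy iteration (Kakade & Langford, 2002) to trust-region methods (Schulman et al., 2015). Their guarantees are local, or else depend on a restart distribution that already covers an optimal policy. The theory of exploration, in contrast, finds globally optimal policies in very general model classes (Foster et al., 2021), but allows performance to drop at any time.

Basic questions between these two lines of work have remained unanswered. Can a learner reach a global optimum in polynomially many episodes without ever getting worse? Can it do so with $\sqrt T$ regret? Does the constraint change the minimax rate?

The difficulty is that a policy must be tried before its value is known. Conservative exploration (Wu et al., 2016; Li et al., 2023) handles this by keeping a margin above a fixed baseline. Under monotonicity the baseline is the previous episode, so every unexpected gain permanently raises the bar.

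Our questions are motivated by the framework of Luo et al. (2019). They obtain monotone improvement from a lower bound of the form *estimated value minus discrepancy*, built from the data of a reference policy. They obtain optimism by maximizing it jointly over the policy and the model. Their target is a local maximum. Their 2021 update also notes that a data-driven bound cannot in general be both valid and tight at the true model.

Two expressions of a similar form appear in our algorithms. The first certifies *changes* of value and is tight at the reference *policy*. The second is jointly maximized to decide what to explore. We prove the following results.

1. **A general reduction (Theorem 3.2).** Given a head start, a learner with regret $\sqrt{CT}$ and $K\le C$ policy switches can be made monotone. The leading regret term becomes $\widetilde O\big(\sqrt{(C+K^{3/2}\sqrt C)\,T}\big)$.
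2. **General model classes (Corollary 4.3).** We design a learner with $C=\widetilde O(dL)$ and $K=\widetilde O(L)$, which gives the rate in the abstract.
3. **Matching lower bounds (Section 6).** This rate is optimal up to logarithms in the worst case over model classes, and the head start cannot be removed.

To our knowledge, no earlier algorithm combines episode-by-episode monotonicity with polynomial convergence to a global optimum without a coverage assumption on the initial policy or restart distribution, even in tabular MDPs.

The exponent $1/4$ has a simple source. We place weight $w$ on an untested policy and offset its effect by moving weight from a worse known policy to a better one. The offset is recovered when the test ends. Only the *uncertainty* of the offset is spent for good, and after $n$ samples this is about $w/\sqrt n$. Keeping this cost below $\epsilon/K$ makes a test last about $K\sqrt n/\epsilon$ episodes. With $K\approx L$ tests of size $n\approx d/\epsilon^2$, the total is $\sqrt d\,L^2/\epsilon^2$.

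## 2 Notations and Preliminaries

Let $\Pi$ be a finite set of base policies. A model $M$ assigns to each $\pi\in\Pi$ a distribution $M(\pi)$ on a finite set of trajectories. A trajectory $\tau$ has an observed total reward $r(\tau)\in[0,1]$.

A *policy* is a distribution $p$ on $\Pi$. In an episode under $p$, the learner draws $\pi\sim p$ and observes $\tau\sim M^\star(\pi)$, where $M^\star$ is the true model. The expected reward $V^{p,M}$ is linear in $p$. We write $V^p=V^{p,M^\star}$ and $V^\star=\max_\pi V^\pi$. A learner deploys $p_1,p_2,\dots$, and its regret is $\sum_{t\le T}(V^\star-V^{p_t})$.

**Definition 2.1.** A learner is *$\delta$-monotone* on a class $\mathcal M$ if, for every $M^\star\in\mathcal M$, with probability at least $1-\delta$,
$$V^{p_1}\le V^{p_2}\le V^{p_3}\le\cdots.$$
A *head start* is a known triple $(p^-,p^+,\Delta)$ with $V^{p^+}-V^{p^-}\ge\Delta>0$.

We regard $p^-$ as the initial policy. Neither $p^-$ nor $p^+$ needs to be near-optimal or exploratory.

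The Hellinger distance is the metric given by $\mathrm{Hel}^2(P,Q)=1-\sum_\tau\sqrt{P(\tau)Q(\tau)}$. It satisfies $\mathrm{TV}^2\le2\,\mathrm{Hel}^2$. The discrepancy between two models under a policy $q$ is
$$\mathrm{Hel}_q^2(M,M')=\mathbb E_{\pi\sim q}\,\mathrm{Hel}^2(M(\pi),M'(\pi)).$$
We use the following form of the decision-estimation coefficient of Foster et al. (2021).

**Definition 2.2.** A finite class $\mathcal M$ has *coefficient at most $d$*, where $d\ge1$, if for every $\lambda>0$ and every model $\bar M$, not necessarily in $\mathcal M$,
$$\min_q\ \max_{M\in\mathcal M,\ \pi\in\Pi}\Big[V^{\pi,M}-V^{q,M}-\lambda\,\mathrm{Hel}_q^2(M,\bar M)\Big]\le\frac d\lambda.\tag{2.1}$$

We set $L=\max\{1,\log|\mathcal M|\}$. The notation $\widetilde O$ hides powers of logarithms of the displayed parameters and of $1/\delta$. It does not hide powers of $L$.

## 3 Algorithmic Framework

We first need a lower bound on the improvement made by an update. Linearity of the value gives one immediately.

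**Lemma 3.1.** Let $q_i$ be policies with estimates satisfying $|\hat v_i-V^{q_i}|\le c_i$. For $p=\sum_iw_iq_i$ and $p'=\sum_iw_i'q_i$, put $\widehat V^p=\sum_iw_i\hat v_i$ and $D(p,p')=\sum_ic_i|w_i'-w_i|$. Then
$$\widehat V^{p'}-\widehat V^p-D(p,p')\ \le\ V^{p'}-V^p\ \le\ \widehat V^{p'}-\widehat V^p+D(p,p').\tag{3.1}$$

The left inequality certifies monotonicity. The right one limits how much of the head start an update consumes.

The policies to be tested come from an *explorer*, an ordinary learner with no monotonicity constraint. It receives a number of episodes $N$, a confidence level $\delta$ and a target value $u$. We require two properties, with known functions $K$ and $R$.

- **(E1)** Its $N$ episodes form at most $K(N,\delta)$ consecutive blocks, with one policy per block. The block lengths may be adaptive.
- **(E2)** If $u\le V^\star$, then with probability at least $1-\delta$ its policies $q_1,\dots,q_N$ satisfy $\sum_i(u-V^{q_i})_+\le R(N,\delta)$.

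A learner with regret at most $R$ satisfies (E2) by ignoring $u$.

The meta-algorithm deploys mixtures of $p^-$, $p^+$ and the explorer's current policy $q$. It keeps estimates $\hat v^-,\hat v^+,\hat v^q$ of their values, with radii $c,c,c_q$. Its basic operation is the following.

> **Move$(w)$.** Replace the current mixture $p$ by the mixture $p'$ that has weight $w$ on $q$ and satisfies $\widehat V^{p'}=\widehat V^p+3c$ under the current estimates.

We will show that, with high probability, this mixture always exists and $D(p,p')\le3c$. If it does not exist, the algorithm keeps its current policy forever.

**Algorithm 1: Meta-algorithm for monotone RL**

**Inputs:** a head start $(p^-,p^+,\Delta)$, a confidence level $\delta$ and an explorer. Set the scale $G=\Delta$.

**For** phases $j=1,2,\dots$:

1. *Set parameters.* Let $\delta_j=\delta/(4j^2)$. As functions of $N$, put $K=K(N,\delta_j)$, $J=\lfloor\log_2N\rfloor+3$ and $\iota=\log((6+2KJ+N)/\delta_j)$. Take the least $N$ with $R(N,\delta_j)\le GN$ and $N\ge4K\iota/G^2$. Put $c=G/(48KJ)$.

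2. *Calibrate.* Deploy $\frac34p^-+\frac14p^+$ for $\lceil8\iota/c^2\rceil$ episodes. Let $\hat v^\pm$ be the mean rewards of the two components. Put $\widehat\Gamma=\hat v^+-\hat v^-$ and $\hat m=(\hat v^++\hat v^-)/2$.

3. *Explore.* Start the explorer with inputs $N$, $\delta_j$ and $u=\hat m+8G$. For each of its blocks, with policy $q$:
   - Set $\hat v^q=\hat v^-$ and $c_q=1$. Perform Move$(w)$ with
   $$w=\min\Big\{\frac18,\ \frac{\widehat\Gamma}{8|\hat v^q-\hat v^-|},\ \frac c{c_q}\Big\},\tag{3.2}$$
   where a zero denominator gives $+\infty$.
   - Keep deploying the current mixture. Pass to the explorer exactly those episodes in which the component $q$ is drawn.
   - Whenever the number $n$ of episodes passed in this block reaches a power of two, set $\hat v^q$ to their mean reward and $c_q=\min\{1,\sqrt{\iota/n}\}$. If $\hat v^q-c_q\ge\hat m+3G$, declare *success*. Otherwise recompute (3.2) and perform Move$(w)$.
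   - When the block ends or is interrupted, perform Move$(0)$.

   This step ends at success, when the explorer finishes, or after $T_0=\lceil2\iota(46N+6\sqrt{\iota KN}/c)\rceil$ episodes.

4. *Update.* Set $p^-\leftarrow(p^-+p^+)/2$. After a success, set $p^+\leftarrow q$ and $G\leftarrow2G$. Otherwise the phase *fails*: keep $p^+$ and set $G\leftarrow G/2$.

Equation (3.2) defines a trust region. Its second term ensures that the effect of $q$ can be offset. Its third term limits the uncertainty of the offset, and it relaxes as samples accumulate.

**Theorem 3.2.** Suppose $K(N,\delta)=\widetilde O(K_0)$, and $R(N,\delta)=\widetilde O(\sqrt{CN})$ for $N\ge N_0$, where $C\ge K_0\ge1$. Put
$$\bar C=C+K_0^{3/2}\sqrt C,\qquad\epsilon_0=\min\{\Delta,\sqrt{C/N_0}\}.$$
With probability at least $1-\delta$, Algorithm 1 satisfies
$$V^{p^-}\le V^{p_1}\le V^{p_2}\le\cdots,$$
where $p^-$ is the initial policy. On the same event, for every $\epsilon\le\epsilon_0$, all policies deployed after $\widetilde O(\bar C/\epsilon^2)$ episodes are $\epsilon$-optimal. Hence the regret is $\widetilde O(\sqrt{\bar CT}+\bar C/\epsilon_0^2)$ for all $T$.

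The theorem rests on the following guarantee for one phase, proved in Appendix A.

**Lemma 3.3.** Suppose phase $j$ starts with $V^{p^+}-V^{p^-}\ge G$, and let $m=(V^{p^+}+V^{p^-})/2$. The phase lasts $\widetilde O(N+K^{3/2}\sqrt N/G)$ episodes. With conditional probability at least $1-2\delta_j$:

- (a) the deployed values are nondecreasing and lie in $[V^{p^-},m]$;
- (b) if the phase succeeds with policy $q$, then $V^q\ge m+2G$;
- (c) if the phase fails, then $V^\star\le m+9G$.

*Proof of Theorem 3.2.* Step 4 raises $V^{p^-}$ to $m$. The hypothesis of Lemma 3.3 then holds for the next phase: after a success by (b), and after a failure because both the gap and $G$ are halved. Since $\sum_j2\delta_j\le\delta$, we may assume (a)–(c) in all phases. Monotonicity follows from (a).

We claim that each scale $G$ is used at most 37 times. If the first phase at scale $G$ succeeds, the algorithm can return to $G$ only by failing at $2G$. So a failure at $G$ or $2G$ precedes the second use of $G$. From then on, (c) gives $V^\star-V^{p^-}\le18G$. Every phase at scale $G$ raises $V^{p^-}$ by at least $G/2$, so at most 36 such phases remain.

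Choose $\epsilon'\in[\epsilon/18,\epsilon/9]$ of the form $\Delta2^{-i}$. Until the first failure at scale $\epsilon'$, all scales lie in $[\epsilon',1]$. This failure therefore occurs within $O(\log(2/\epsilon))$ phases, and all later policies are $\epsilon$-optimal by (c).

Each of these phases has $N=\widetilde O(C/\epsilon^2)$, because $K_0\le C$ and $N_0\le C/\epsilon^2$. Each thus lasts $\widetilde O(\bar C/\epsilon^2)$ episodes. After the burn-in we obtain $V^\star-V^{p_t}=\widetilde O(\sqrt{\bar C/t})$, and summing gives the regret bound. ∎

**Remark 3.4 (Obtaining a head start).** Repeating the initial policy is monotone, so one certified local improvement is enough. For example, take a finite set $\mathcal P$ of candidates whose trajectory importance weights relative to the initial policy are at most $B$. Suppose one of them improves on it by $2\Delta$. By Hoeffding's inequality, $O(B^2\log(|\mathcal P|/\delta)/\Delta^2)$ episodes estimate all their values to within $\Delta/2$. The empirical best then gives a head start of size $\Delta$. In this sense, the only local maximum that can trap a monotone learner is the one at which it starts.

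## 4 Explorer Design

Theorem 3.2 calls for explorers that switch rarely. We construct one for general classes and then specialize to MDPs.

### 4.1 An explorer with few switches

The estimation-to-decisions method of Foster et al. (2021) solves (2.1) anew in every episode. We instead choose $\bar M$ so that a bad policy discredits a constant fraction of the remaining weight on models before it is replaced. The device is a median in a metric space (Nemirovski & Yudin, 1983; Hsu & Sabato, 2016), taken separately for each base policy.

Let $\mu$ be a distribution on $\mathcal M$. For each $\pi$, consider the closed Hellinger balls centered at points $M(\pi)$, $M\in\mathcal M$, that have $\mu$-mass greater than $1/2$. Let $\bar M_\mu(\pi)$ be the center of a smallest one.

**Lemma 4.1.** For every $M^\star\in\mathcal M$ and every policy $q$,
$$\mu\Big\{M:\ \mathrm{Hel}_q^2(M,M^\star)\ge\tfrac1{16}\mathrm{Hel}_q^2(M^\star,\bar M_\mu)\Big\}\ge\tfrac13.$$

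**Algorithm 2: Median explorer**

**Inputs:** $N,\delta,u$. Set
$$K=\lceil5\log(2|\mathcal M|/\delta)\rceil+1,\qquad\ell=\log(4K/\delta),\qquad\epsilon=\sqrt{4K(256d+2\ell+1)/N}.$$

**For** blocks $k=1,\dots,K$, until $N$ episodes have been used:

1. Let $\mu(M)$ be proportional to the square root of the likelihood of all past episodes under $M$.
2. Let $q$ attain the minimum in (2.1) with $\bar M=\bar M_\mu$ and $\lambda=8d/\epsilon$.
3. Play $q$ until its rewards satisfy $\sum_i(u-\epsilon/2-r_i)\ge(256d+\ell)/\epsilon$. If $k=K$, play it for all remaining episodes instead.

The inner maximization in step 2 is a joint maximization of value minus discrepancy, as in Luo et al. (2019). Here it selects the reference policy, and it does not have to be a valid lower bound.

**Proposition 4.2.** If $M^\star\in\mathcal M$ and $\mathcal M$ has coefficient at most $d$, then Algorithm 2 satisfies (E1) and (E2) with $K=\widetilde O(L)$ and $R=\epsilon N=\widetilde O(\sqrt{dLN})$.

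The proofs are in Appendix B. Applying Theorem 3.2 with $C=dL$, $K_0=L$ and $N_0=1$ gives our main upper bound.

**Corollary 4.3.** Let $M^\star\in\mathcal M$, where $\mathcal M$ has coefficient at most $d$. Given a head start of size $\Delta$, there is a $\delta$-monotone learner whose regret, with probability at least $1-\delta$ and for all $T$, is
$$\widetilde O\Big(\sqrt{dLT}+d^{1/4}L\sqrt T+\frac{dL+\sqrt d\,L^2}{\Delta^2}\Big).$$

### 4.2 Markov decision processes

Let $\mathcal M$ consist of MDPs of horizon $H$ with a common initial state. Write $\rho_h^{\pi,M}$ for the state-action distribution at step $h$. The coverability of the class (Xie et al., 2023) is
$$C_{\rm cov}=\max_{M,h}\sum_{s,a}\max_\pi\rho_h^{\pi,M}(s,a).$$
It is a property of the dynamics, and no covering policy is given to the learner. The following bound is a standard consequence of telescoping; compare Amortila et al. (2024). We prove it in Appendix B for completeness.

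**Proposition 4.4.** The class has coefficient at most $8H^2C_{\rm cov}$.

A specialized explorer does better for tabular MDPs with $S$ states, $A$ actions, step-dependent transitions and known rewards in $[0,1/H]$. Zhang et al. (2022) use $O(H+\log\log N)$ batches and, in this normalization, obtain regret $\widetilde O(\sqrt{SAHN})$ with probability $1-\delta$ once $N\ge\mathrm{poly}(S,A,H,\log(1/\delta))$. Theorem 3.2 then gives the leading term
$$\widetilde O\Big(\sqrt{(SAH+H^2\sqrt{SA})\,T}\Big).$$
When $SA\ge H^2$, this matches the minimax rate of learners with no monotonicity constraint.

## 5 Additional Related Work

**Monotone improvement.** Mixture updates certified by a lower bound originate with Kakade & Langford (2002). Thomas et al. (2015) and Papini et al. (2022) give sample-based improvement guarantees. Trust-region bounds continue to be refined (for example, Wang et al., 2026). Dong et al. (2021) continue the program of Luo et al. (2019) and obtain sample-efficient convergence to local maxima. Biasing model estimation toward high value goes back to Kumar & Becker (1982).

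**Conservative exploration.** The idea of paying for exploration with a surplus is taken from conservative bandits (Wu et al., 2016), whose constraint is cumulative. The closest constraint to ours is that of Li et al. (2023), who use mixtures to keep every episode above a fixed threshold in tabular MDPs. Their values may fluctuate above that threshold. Uniform last-iterate guarantees (Liu et al., 2024) give a decreasing upper bound on suboptimality, but also allow the suboptimality itself to fluctuate.

**Monotone learning curves.** Viering et al. (2019) asked when expected risk decreases with the sample size. Bousquet et al. (2022) showed that every learner for multiclass classification has a monotone counterpart with similar performance. In that setting the data do not depend on the current hypothesis. Our lower bounds arise from this dependence, and our notion of monotonicity concerns the realized sequence of policies.

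## 6 Lower Bounds

We first show that both leading terms of Corollary 4.3 are needed, even with a head start of constant size.

**Theorem 6.1.** There is an absolute constant $c_0>0$ with the following property. Let $d\ge1$, and let $K,T$ be positive integers with $K\ge4\log T$ and $T\ge400(dK+\sqrt d\,K^2)$. There is a class $\mathcal M$ with coefficient at most $4d$, with $\log|\mathcal M|\le5K\log T$, and with a head start of size $1/4$, such that every $0.01$-monotone learner has regret at least
$$c_0\Big(\sqrt{dKT}+d^{1/4}K\sqrt{T/\log T}\Big)$$
with probability at least $4/5$ on some $M^\star\in\mathcal M$.

The construction, in Appendix C, forces the learner to test $K$ policies in sequence. Each has one of two values that remain hard to distinguish throughout its test. A monotone learner must prepare for the lower value. When the higher one is true, its value rises irreversibly, leaving less room for later tests.

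When $L$ exceeds $\sqrt d$ by a polynomial factor, Theorem 6.1 separates monotone learning from the unconstrained rate $\widetilde O(\sqrt{dLT})$. Without a head start the separation is exponential, even if the learner chooses its own initial policy.

**Proposition 6.2.** There is a class of $2^{H+1}$ MDPs, with horizon $H$, two states per step and two actions, for which the following holds. For every $\delta$-monotone learner and every $T$, some MDP in the class has
$$\Pr\big[V^\star-V^{p_t}\ge\tfrac14\text{ for all }t\le T\big]\ge1-2\delta-(T+2)2^{-H}.$$

*Proof.* We use a combination lock indexed by $z\in\{0,1\}^H$ and $y\in\{0,1\}$. The observed state is *alive* while all actions have agreed with $z$, and *dead* afterwards. The final reward is $y$ if alive and $1/2$ if dead. Let $w_t$ be the probability that $p_t$ ends alive, so that $V^{p_t}=\frac12+(y-\frac12)w_t$.

For a fixed policy, the probabilities of ending alive sum to one over $z$. Hence some $z$ has $\mathbb Ew_1\le2^{-H}$. Fix this $z$, and couple the runs with $y=0$ and $y=1$. They deploy the same policies through the first episode $s$ that ends alive.

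With probability at least $1-2\delta$ both runs are monotone, which forces $w_t=w_1$ for all $t\le s$. The probability that these equalities hold and $s\le T$ is at most $T\,\mathbb Ew_1$. Also $\Pr[w_1>1/2]\le2\,\mathbb Ew_1$. Outside these events, the run with $y=1$ has suboptimality $(1-w_1)/2\ge1/4$ through episode $T$. ∎

## 7 Conclusions

One certified improvement is enough to make monotone learning globally efficient. The worst-case regret over classes with parameters $(d,L)$ is then $\widetilde\Theta(\sqrt{dLT}+d^{1/4}L\sqrt T)$ after the burn-in. Without that first improvement, exponentially many episodes may be needed.

The results have three limitations. Monotonicity concerns the value of the deployed randomized policy, and individual components drawn from it can be poor. Algorithm 2 is not computationally efficient in general, although Algorithm 1 adds only simple bookkeeping to its explorer. Finally, we have not determined the optimal dependence of the burn-in on $\Delta$.

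## A Proof of Lemma 3.3

Let $\Gamma=V^{p^+}-V^{p^-}\ge G$. Since $J\ge3$, we have $c\le G/144$. The phase lasts at most $\lceil8\iota/c^2\rceil+T_0$ episodes. This has the stated order, because $N\ge K/G^2$ implies $K^2/G^2\le K^{3/2}\sqrt N/G$.

**The good event.** Each episode passed to the explorer is a fresh episode of its requested policy. We may therefore generate its entire run in advance, and let Algorithm 1 reveal a prefix. We exclude the following events.

- A calibration component is drawn fewer than $\iota/c^2$ times, or its estimate has error above $c$. By the Chernoff and Hoeffding bounds, this has probability at most $6e^{-\iota}$.
- Some estimate $\hat v^q$ has error above $c_q$. This has probability at most $2KJe^{-\iota}$.
- Some wait for the explorer's next episode runs for $\lfloor2\iota/w\rfloor$ episodes without drawing $q$, where $w$ is the weight in force. This has probability at most $Ne^{-\iota}$.
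- We have $u\le V^\star$, but the bound in (E2) fails. This has probability at most $\delta_j$.

The total is at most $2\delta_j$. From now on, none of these events occurs. In particular, $|\widehat\Gamma-\Gamma|\le2c$.

**Part (a).** Put $y=V^p-V^{p^-}$ for the current mixture $p$. We show by induction that every move is feasible and raises $y$ by an amount in $[0,6c]$. Initially $y=\Gamma/4$. There are at most $KJ$ moves and $6cKJ=G/8$, so the induction also maintains $y\in[\Gamma/4,3\Gamma/8]$.

Consider a move from weight $w$ to weight $w'$. Within a block $c_q$ never increases, so (3.2) gives $w,w'\le c/c_q$. Hence $|\widehat V^p-V^p|\le2c$. The new weight $\beta$ on $p^+$ solves
$$\beta\,\widehat\Gamma=(\widehat V^p+3c-\hat v^-)-w'(\hat v^q-\hat v^-).$$
The first term on the right lies in $[y,y+6c]$. The second has absolute value at most $\widehat\Gamma/8$. Therefore
$$0<\frac{\Gamma}{4\widehat\Gamma}-\frac18\le\beta\le\frac{3\Gamma/8+6c}{\widehat\Gamma}+\frac18<\frac78.$$
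Since $w'\le1/8$, all three new weights are nonnegative, and the move is feasible. It follows that
$$D(p,p')\le2c+c_q|w'-w|\le3c.$$
Lemma 3.1 gives $0\le V^{p'}-V^p\le6c$. This completes the induction and proves (a).

**Part (b).** At success, $V^q\ge\hat v^q-c_q\ge\hat m+3G\ge m+2G$.

**Part (c).** Since $u\le m+9G$, it suffices to show that $u\le V^\star$ implies success. Suppose that $u\le V^\star$ and the phase fails.

We first show that the time limit does not interrupt the explorer. The success test never passes, so
$$\hat v^q-\hat v^-\le\widehat\Gamma/2+3G+c_q.$$
Since $\hat v^-\le u$, we also have $\hat v^--\hat v^q\le(u-V^q)_++c_q$. Using $\widehat\Gamma\ge71G/72$ in (3.2), we obtain
$$\frac1w\le37+\frac{9(u-V^q)_+}{G}+\frac{2c_q}c.\tag{A.1}$$

While the $i$-th episode of a block is awaited, $c_q\le\sqrt{2\iota/i}$. These radii sum to at most $3\sqrt{\iota n}$ over a block of length $n$. By Cauchy–Schwarz, they sum to at most $3\sqrt{\iota KN}$ over all blocks. By (E2), the terms $(u-V^q)_+$ sum to at most $GN$.

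Summing (A.1) over any prefix of the explorer's episodes thus gives at most $46N+6\sqrt{\iota KN}/c$. Each wait takes at most $2\iota/w$ episodes, so the explorer finishes within $T_0$ episodes.

By (E2), at least $N/2$ of its episodes use a policy with $V^q\ge u-2G$. One block with such a policy has length at least $N/(2K)\ge2\iota/G^2$. At the last power of two in this block, $c_q\le G$, and so
$$\hat v^q-c_q\ge V^q-2G\ge u-4G=\hat m+4G.$$
The success test passes, a contradiction. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.1

Fix $\pi$. Let $\varrho$ be the smallest radius for which the closed ball around $M^\star(\pi)$ has mass greater than $1/2$. The ball defining $\bar M_\mu(\pi)$ has radius at most $\varrho$, and the two balls intersect. Hence $\mathrm{Hel}(M^\star(\pi),\bar M_\mu(\pi))\le2\varrho$.

By minimality of $\varrho$, mass at least $1/2$ lies at distance at least $\varrho$ from $M^\star(\pi)$. Call these models *far at $\pi$*. Put $b=\mathrm{Hel}_q^2(M^\star,\bar M_\mu)$ and
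$$X(M)=\mathbb E_{\pi\sim q}\big[\mathrm{Hel}^2(M^\star(\pi),\bar M_\mu(\pi))\,\mathbf 1\{M\text{ is far at }\pi\}\big].$$
Then $0\le X\le b$ and $\mathbb E_\mu X\ge b/2$, so $\mu\{X\ge b/4\}\ge1/3$. Finally, $\mathrm{Hel}_q^2(M,M^\star)\ge X(M)/4$. ∎

### B.2 Proof of Proposition 4.2

Property (E1) holds by construction. For (E2), assume $u\le V^\star$. We may also assume $\epsilon\le1$, since otherwise the claim is trivial.

For a block with policy $q$, put $g=u-V^q$ and $S_n=\sum_{i\le n}(u-\epsilon/2-r_i)$. By Lemma D.2 and a union bound, with probability at least $1-\delta/2$, all blocks and all $n$ satisfy
$$n(g-3\epsilon/4)-\ell/\epsilon<S_n<n(g-\epsilon/4)+\ell/\epsilon.\tag{B.1}$$

Call a block *informative* if $g>\epsilon/4$ and its length is at least $n_0=\lceil256d/(g\epsilon)\rceil$. By (B.1), every block that ends through the stopping rule is informative.

We count informative blocks with a square-root likelihood potential, as in Zhang (2006). Condition on the past at the start of a block with $g>\epsilon/4$. Taking $M=M^\star$ in (2.1) gives
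$$g\le V^\star-V^q\le\frac\epsilon8+\frac{8d}\epsilon\,\mathrm{Hel}_q^2(M^\star,\bar M_\mu).$$
So $\mathrm{Hel}_q^2(M^\star,\bar M_\mu)\ge g\epsilon/(16d)$. By Lemma 4.1, a third of the mass of $\mu$ has $\mathrm{Hel}_q^2(M,M^\star)\ge g\epsilon/(256d)$.

For independent episodes $(\pi_i,\tau_i)$ under $q$, the process
$$W_n=\sum_M\mu(M)\prod_{i\le n}\sqrt{\frac{M(\pi_i)(\tau_i)}{M^\star(\pi_i)(\tau_i)}}$$
is a nonnegative supermartingale. Moreover,
$$\mathbb EW_{n_0}=\sum_M\mu(M)\big(1-\mathrm{Hel}_q^2(M,M^\star)\big)^{n_0}\le\frac23+\frac1{3e}<\frac45.$$
The block length $\nu$ is a bounded stopping time, so $\mathbb E[W_\nu\mathbf 1\{\nu\ge n_0\}]\le4/5$.

Let $Z_k$ be the average over $\mathcal M$ of the square-root likelihood ratios against $M^\star$ after $k$ blocks. Each block multiplies $Z$ by its $W_\nu$. The term $M^\star$ ensures $Z_k\ge1/|\mathcal M|$. Thus the first $K-1$ blocks are all informative with probability at most $|\mathcal M|(4/5)^{K-1}\le\delta/2$.

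Outside the two exceptional events, block $K$ is never reached. Every block, of length $n$ say, then has $S_n\le(256d+\ell)/\epsilon+1$. By (B.1),
$$n\,g_+\le\tfrac34\epsilon n+(256d+2\ell+1)/\epsilon.$$
Summing over at most $K$ blocks gives at most $\frac34\epsilon N+\frac14\epsilon N=\epsilon N$. ∎

### B.3 Proof of Proposition 4.4

We verify the condition of Lemma D.1. Let $M,M'$ be independent draws from a prior. Let $\pi_M$ be optimal for $M$, and let $q$ be the law of $\pi_M$.

Exchange $M$ and $M'$ in the second term of the regret, and then replace transition kernels one step at a time, as in the telescoping lemma of Luo et al. (2019). This gives
$$\mathbb E[V^{\pi_M,M}-V^{q,M}]=\mathbb E[V^{\pi_M,M}-V^{\pi_M,M'}]\le\sum_h\mathbb E\sum_{s,a}\rho_h^{\pi_M,M'}(s,a)\,e_h(s,a),$$
where $e_h(s,a)$ is the total variation distance between the two kernels at $(h,s,a)$.

For fixed $M'$ and $h$, Cauchy–Schwarz bounds the summand by
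$$\Big(\mathbb E_M\sum_{s,a}\frac{(\rho_h^{\pi_M,M'})^2}{\rho_h^{q,M'}}\Big)^{1/2}\Big(\mathbb E_M\sum_{s,a}\rho_h^{q,M'}e_h^2\Big)^{1/2}.$$
The first factor is at most $\sqrt{C_{\rm cov}}$, since $\mathbb E_M\rho_h^{\pi_M,M'}=\rho_h^{q,M'}$.

For joint laws $P,Q$ of a pair $(X,Y)$, the triangle and data-processing inequalities give
$$\mathbb E_{X\sim P}\,\mathrm{Hel}^2(P_{Y|X},Q_{Y|X})\le4\,\mathrm{Hel}^2(P,Q).$$
So the second factor is at most $(8\,\mathbb E_M\mathrm{Hel}_q^2(M,M'))^{1/2}$. Averaging over $M'$ and summing over $h$ verifies Lemma D.1 with $d=8H^2C_{\rm cov}$. ∎

## C Proof of Theorem 6.1

**The class.** Put
$$\epsilon_1=\frac{Kd^{1/4}}{\sqrt{T\log T}},\qquad\epsilon_2=\sqrt{\frac{dK}{100T}},\qquad\epsilon=\max\{\epsilon_1,\epsilon_2\},$$
and let $\theta=\epsilon^2/d$, $\sigma=\sqrt\theta/100$ and $Q=200T^3$. The assumptions give $4/T\le\epsilon\le1/20$ and $\theta\le1/400$.

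The base policies are the strings over $[Q]$ of length at most $K+1$, together with one extra policy $\bot$. An episode returns a Bernoulli reward and an independent signal. Models are indexed by $z\in[Q]^{K+1}$ and $\beta\in\{0,1\}^K$:

| Base policy | Mean reward | Signal |
|---|---|---|
| empty string $z_{\le0}$ | $1/2$ | $z_1$ with probability $\theta$, otherwise blank |
| prefix $z_{\le k}$, $1\le k\le K$ | $1/2+\sigma\beta_k$ | $z_{k+1}$ with probability $\theta$, otherwise blank |
| $z$ | $1/2+\epsilon$ | blank |
| any other string | $1/2$ | blank |
| $\bot$ | $1/4$ | blank |

The policy $\bot$ and the empty string form a head start of size $1/4$. Also $\log|\mathcal M|\le(K+1)\log(2Q)\le5K\log T$.

**Its coefficient.** Fix a prior, and let $M,M'$ be independent draws from it. Play the longest string $x$ that is a prefix of $z$ with prior probability greater than $1/2$.

Suppose $|x|\le K$. Each possible law of the signal at $x$ has prior mass at most $1/2$. So $M$ and $M'$ have different signal laws with probability at least $1/2$, and different laws have $\mathrm{Hel}^2\ge\theta/2$. Thus $\mathbb E\,\mathrm{Hel}_x^2(M,M')\ge\theta/4$, while the squared regret is at most $\epsilon^2=d\theta$.

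Suppose $|x|=K+1$, and let $\eta=\Pr[z\ne x]<1/2$. The expected regret is $\epsilon\eta$. With probability $2\eta(1-\eta)\ge\eta$, exactly one of $M,M'$ has $z=x$. Thus $\mathbb E\,\mathrm{Hel}_x^2(M,M')\ge\eta\epsilon^2/2$.

In both cases the condition of Lemma D.1 holds with $4d$.

**The learner cannot skip ahead.** Take $\beta=(1,\dots,1)$. Let $t_k$ be the first episode in which $z_{\le k-1}$ is played and emits its signal. Let $\mathcal E$ be the event that, for every $1\le k\le K+1$, through episode $\min\{t_k,T\}$:

- no string beginning with $z_{\le k}$ is played; and
- the weights that the policies $p_t$ put on such strings sum to at most $1/T$.

Draw $z$ uniformly and fix $k$. Consider an auxiliary run in which strings beginning with $z_{\le k}$ have mean reward $1/2$ and blank signals. Its policies through episode $t_k$ are independent of $z_k$, so the weight sum above has expectation at most $T/Q$. The real run agrees with the auxiliary one until such a string is played, which has probability at most $T/Q$.

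By Markov's inequality and a union bound,
$$\Pr[\mathcal E^c]\le(K+1)(T+T^2)/Q\le0.01.$$
Fix a $z$ for which this bound holds, and let $M^\star$ be the corresponding model. On $\mathcal E$, the times $t_k\le T$ occur in increasing order, and
$$V^\star-V^{p_t}\ge(\epsilon-\sigma)(1-1/T)\ge\epsilon/4\qquad\text{for }t\le\min\{t_{K+1},T\}.\tag{C.1}$$

**Most indices are good.** Fix $1\le k\le K$. Let $w_t=p_t(z_{\le k})$, and let $M_k$ be $M^\star$ with $\beta_k$ changed to zero. Call $k$ *good* if both of the following hold:

1. The sequence $V^{p_t,M_k}$ is nondecreasing through episode $\min\{t_{k+1},T\}$.
2. If $t_{k+1}\le T$, then $\sum_{t\le t_{k+1}}w_t>1/(100\theta)$.

The two models differ only in the reward of $z_{\le k}$, with KL divergence at most $4\sigma^2$ per play. This string is played at most $1/\theta$ times in expectation through episode $t_{k+1}$. By the chain rule and Pinsker's inequality, the stopped histories have total variation distance at most $\sqrt{2\sigma^2/\theta}<0.02$. The learner is $0.01$-monotone under $M_k$, so condition 1 fails under $M^\star$ with probability at most $0.03$.

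Condition 2 fails with probability at most
$$\sum_t\mathbb E\Big[\theta w_t\,\mathbf 1\Big\{\sum_{s\le t}w_s\le\frac1{100\theta}\Big\}\Big]\le0.01.$$

By Markov's inequality, at least $K/2$ indices are good with probability at least $0.92$. With probability at least $0.9$, this holds together with $\mathcal E$ and with monotonicity under $M^\star$. We work on this event.

**Regret.** If $t_{K+1}>T$, the regret is at least $\epsilon T/4$ by (C.1). When $\epsilon=\epsilon_2$, the expected number of signals is at most $\theta T=K/100$, so $t_{K+1}\le T$ has probability at most $0.01$. It remains to treat the case $\epsilon=\epsilon_1$ and $t_{K+1}\le T$.

Put $a_k=V^\star-V^{p_{t_k}}$ and $n_k=t_{k+1}-t_k$. For good $k$ and $t_k<t\le t_{k+1}$, monotonicity under both models gives
$$a_k-a_{k+1}\ge V^{p_t}-V^{p_{t_k}}=\big(V^{p_t,M_k}-V^{p_{t_k},M_k}\big)+\sigma(w_t-w_{t_k})\ge\sigma(w_t-1/T).$$
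Summing over $t$, and using condition 2 and $\mathcal E$, we get
$$n_k(a_k-a_{k+1})\ge\sigma\Big(\frac1{100\theta}-2\Big)\ge\frac\sigma{200\theta}=\frac{\sqrt d}{20000\,\epsilon}.\tag{C.2}$$

Now $1\ge a_1\ge\dots\ge a_{K+1}\ge\epsilon/4\ge1/T$. Hence at most $K/4$ indices have $\log(a_k/a_{k+1})>4(\log T)/K$. Since $4(\log T)/K\le1$, at least $K/4$ good indices satisfy
$$a_k-a_{k+1}\le\frac{8\log T}K\,a_{k+1}.$$

The regret in episodes $t_k+1,\dots,t_{k+1}$ is at least $n_ka_{k+1}$. By (C.2), the total regret is at least
$$\frac K4\cdot\frac K{8\log T}\cdot\frac{\sqrt d}{20000\,\epsilon}=\frac{\epsilon T}{640000}.$$

In all cases, the regret is $\Omega(\epsilon T)$ with probability at least $0.89$. The theorem follows from $\epsilon\ge(\epsilon_1+\epsilon_2)/2$. ∎

## D Toolbox

Both facts below are standard. The first is the minimax argument of Foster et al. (2021).

**Lemma D.1.** Suppose that for every prior on $\mathcal M$ there is a policy $q$ with
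$$\Big(\mathbb E_M\big[\max_\pi V^{\pi,M}-V^{q,M}\big]\Big)^2\le d\ \mathbb E_{M,M'}\mathrm{Hel}_q^2(M,M'),$$
where $M,M'$ are independent draws from the prior. Then $\mathcal M$ has coefficient at most $d$.

*Proof.* By the minimax theorem for finite games, it suffices to bound the expected objective of (2.1) for each prior, with $q$ depending on the prior. Put $y=\mathbb E_M\mathrm{Hel}_q^2(M,\bar M)$. The triangle inequality gives $\mathbb E_{M,M'}\mathrm{Hel}_q^2(M,M')\le4y$. The expected objective is therefore at most $2\sqrt{dy}-\lambda y\le d/\lambda$. ∎

**Lemma D.2.** Let $r_1,r_2,\dots$ be independent variables in $[0,1]$ with mean $v$. For all $\epsilon,\ell>0$,
$$\Pr\Big[\exists n:\ \Big|\sum_{i\le n}(r_i-v)\Big|\ge\frac{n\epsilon}4+\frac\ell\epsilon\Big]\le2e^{-2\ell}.$$

*Proof.* By Hoeffding's lemma, the two processes $\exp\big(\pm2\epsilon\sum_{i\le n}(r_i-v)-n\epsilon^2/2\big)$ are nonnegative supermartingales starting at one. Apply Ville's maximal inequality to each. ∎
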